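# Annealing with Coalescing Reversible Kernels: Instance Optimality up to Polynomial Factors

Claude

*Autonomous unpublished manuscript*

**Summary.** We study sampling and the estimation of normalizing constants by reversible Markov kernels attached to a family of distributions with bounded log-likelihoods. We first determine, up to polynomial factors, the cost of the best algorithm which calls these kernels as black boxes with fresh random numbers. The algorithm may be tailored to the problem, provided that it does not overestimate the constant on nearby problems. Its cost is governed by a bottleneck, optimized over all reweightings of the path. We then assume that each kernel, run from all starting points with common random numbers, leaves on average at most $M$ distinct states. Under this assumption, one sampler matches every such tailored algorithm, up to a constant factor in the error and a polynomial in the cost. Nothing is assumed about the weights of the modes or the origin of the data. We show that no sampler restricted to fresh random numbers has this property. For any fixed forward and backward kernels, a sequential counterpart is at least as accurate as every $N$-particle method with unbiased selection, at an expected cost of at most $N^2M$ moves per step.

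*Keywords:* Annealing, Common Random Numbers, Instance Optimality, Multimodality, Normalizing Constants, Optimal Path, Sequential Monte Carlo.

## 1. Introduction

Let $\pi_0$ be a probability measure on a standard Borel space $E$ from which we can sample, and let

$$\gamma_n=\ell_n\pi_0,\qquad Z_n=\gamma_n(E),\qquad \pi_n=\gamma_n/Z_n,\qquad n=1,\dots,p.$$

The functions $\ell_n$ may be tempered likelihoods, or likelihoods of parts of a data set. For each $n$ we have a Markov kernel $K_n$ which is reversible for $\pi_n$. The aim is to sample from $\pi_p$ and to estimate $Z_p$.

Annealed importance sampling (AIS; Neal, 2001), sequential Monte Carlo (SMC) samplers (Del Moral *et al.*, 2006), and simulated and parallel tempering are all built from these ingredients. Each has its own way of failing. Resampling discards a mode whose weight becomes small, even if that mode later dominates. Without resampling, the particles are spread ever more thinly as modes divide. Tempering chains can be slow when the weights of the modes change greatly along the path (Woodard *et al.*, 2009).

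Del Moral *et al.* (2006, Section 6) ask for the best path from $\pi_0$ to $\pi_p$. That path depends on which modes will matter at the end, which the user does not know. We therefore ask two questions. How well could one do with the given kernels if the path and the algorithm were chosen with full knowledge of the problem? Can one do as well without this knowledge?

We answer both up to polynomial factors, for reversible kernels and bounded log-likelihoods. Theorem 2.1 answers the first, for black-box algorithms which remain valid on nearby problems. What matters is whether the target can be reached by moves that can be observed *in both directions*, after the intermediate distributions have been reweighted in the best way.

Our main result, Theorem 3.3, answers the second question when coupled runs of each kernel coalesce to at most $M$ states on average. The point at which a coupled run ends serves as a label for the mode, and the sampler tries to give equal weight to every label. It competes with the best tailored algorithm on each individual problem. To our knowledge, this is the first such guarantee for annealing on multimodal targets. One consequence is a cost which is polynomial in the *logarithm* of the smallest mode weight, when each mode mixes locally and overlaps a mode of the preceding target (Corollary 4.1).

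The result has three limitations. Coalescence is a stronger requirement than local mixing, although Proposition 2.2 shows that independent draws do not suffice. The comparison is with algorithms that use the same kernels. Finally, the exponents are large, and we do not compute an exact minimizer of the variance.

Section 2 characterizes the best tailored algorithm. Section 3 presents the sampler and the main theorem, and discusses earlier work. Section 4 treats multimodal targets, and Section 5 treats sequential estimation with general backward kernels. All proofs are in the Appendix.

## 2. The Best Path of Distributions

In Sections 2 to 4 we assume that $e^{-b}\le\ell_n\le1$ for some $b\ge1$, and that the measure

$$Q_n(\mathrm dx,\mathrm dy)=\gamma_n(\mathrm dx)K_n(x,\mathrm dy)$$

is symmetric. We call $(\pi_0,\{\ell_n\},\{K_n\})$ a *problem*. The order of $\pi_1,\dots,\pi_{p-1}$ is irrelevant in Sections 2 and 3, so they may form a grid in several parameters.

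### 2.1. Black-Box Algorithms

A *black-box algorithm of cost $C$* makes at most $C\ge1$ calls. A call either draws from $\pi_0$, or draws from $K_n(x,\cdot)$ for some $n$ and some point $x$ obtained earlier. Each call uses fresh randomness. Between calls the algorithm may do anything, and its design may depend on complete knowledge of the problem. It returns $\widehat Z\ge0$, and its *error* is $\mathbb E|\widehat Z/Z_p-1|$.

We must exclude an algorithm which simply prints the answer. A *neighbour* of the problem is another problem with the same functions $\ell_n$, for which $\pi_0/2\le\pi_0'\le2\pi_0$ and, off the diagonal, $K_n/2\le K_n'\le2K_n$. We call an algorithm *$\varepsilon$-valid* if

$$\mathbb E'\widehat Z\le(1+\varepsilon)Z_p'\quad\text{on every neighbour,}\tag{1}$$

where primes refer to the neighbour.

Any estimator which is unbiased on all problems is valid. This includes AIS, and SMC samplers with the usual weights $\ell_n/\ell_{n-1}$ (where $\ell_0=1$) and any unbiased selection rule, even one which uses exact look-ahead. An algorithm is also $\varepsilon$-valid if its error is at most $\varepsilon$ on all neighbours. This covers estimators based on tempering chains started from $\pi_0$, whenever their accuracy survives such perturbations.

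### 2.2. Two-Way Bottlenecks

A *path* is a collection of measures $\nu_n=r_n\gamma_n$, $n=1,\dots,p$, with $r_n\ge0$ and $\sum_n\nu_n(E)\le1$. It specifies both the intermediate distributions and the share of effort given to each. Its *two-way flux* is $c=\sum_nc_n$, where

$$c_n(\mathrm dx,\mathrm dy)=\min\{r_n(x),r_n(y)\}\,Q_n(\mathrm dx,\mathrm dy).\tag{2}$$

Thus $c_n$ is the smaller of $\nu_n(\mathrm dx)K_n(x,\mathrm dy)$ and $\nu_n(\mathrm dy)K_n(y,\mathrm dx)$.

Let $\varepsilon,\kappa\in(0,1]$ and $B\ge1$. We say that the problem is *$(\varepsilon,\kappa,B)$-connected* if there is a path, with $r_n\le e^B$ for all $n$, such that

$$\Gamma(S):=\pi_0(S)+c(S\times S^c)\ge\kappa\quad\text{whenever }\pi_p(S)\ge\varepsilon.\tag{3}$$

A path can be turned into an algorithm as follows. Given a bounded function $\psi\ge1$, a *$\psi$-excursion* starts at $X_0\sim\pi_0$. From a state $x$ it picks $n$ uniformly in $\{0,\dots,p\}$.

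- If $n=0$, it ends with probability $1/\psi(x)$, and otherwise stays at $x$.
- If $n\ge1$, it draws $y\sim K_n(x,\cdot)$. It moves to $y$ with probability $\min\{1,\psi(y)\ell_n(x)/(\psi(x)\ell_n(y))\}$, and otherwise stays at $x$.

From $N$ excursions we form

$$\widehat\gamma=\frac1{N(p+1)}\sum_X\frac{\ell_p(X)}{\psi(X)}\,\delta_X,\qquad\widehat Z=\widehat\gamma(E),\tag{4}$$

where the sum is over all visited states, counted with multiplicity.

**Theorem 2.1.** *(a) Let $0<\varepsilon\le1/6$. If an $\varepsilon$-valid black-box algorithm of cost $C$ has error at most $\varepsilon$, then the problem is $(6\varepsilon,\kappa,B)$-connected with*

$$\kappa=\frac{\varepsilon}{4p(C+1)},\qquad B=(C+1)(b+\log2p).\tag{5}$$

*(b) If the problem is $(\varepsilon,\kappa,B)$-connected, then some $0$-valid black-box algorithm of cost $O(p\,\varepsilon^{-3}\kappa^{-2})$ has error at most $6\varepsilon$.*

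Part (b) uses (4) with $\psi=1+\sum_nr_n\ell_n$. Up to polynomial factors, therefore, anything that valid black-box algorithms gain from resampling, interaction or backtracking can be gained by choosing the path. No assumption on modes or mixing is needed here.

**Remark.** Suppose that $\pi_p(S)\ge6\varepsilon$ and $\pi_0(S)\le\zeta$. Suppose also that each kernel crosses the boundary of $S$, in at least one of the two directions, with probability uniformly at most $\zeta$. Then $\Gamma(S)\le2\zeta$ for every path, and (a) gives $C+1\ge\varepsilon/(8p\zeta)$. Such hysteresis defeats every valid black-box algorithm, even if plain annealing reaches $S$ with ease.

### 2.3. Limitations of Independent Draws

The algorithm in Theorem 2.1(b) needs to know the functions $r_n$. The following example shows that independent draws cannot replace this knowledge.

Partition a finite set $E$ into classes $E_0,\dots,E_d$ with $|E_j|=2^{d-j}$, and let $\pi_0$ be uniform. Take $p=2$ and $\ell_1=1$. Let $\ell_2$ equal $1$ on the single point of $E_d$ and $4^{-d}$ elsewhere, so that $\pi_2(E_d)\ge1-2^{1-d}$.

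The kernel $K_1$ raises the class index by one with probability $1/3$ and lowers it by one with probability $2/3$, leaving it unchanged if the move is impossible. It then draws a uniform point of the resulting class. The kernel $K_2$ draws a uniform point of the current class.

**Proposition 2.2.** *For every partition and every $\varepsilon\in(2^{1-d},1]$, this problem is $(\varepsilon,1/(3d+3),d+1)$-connected. Consider a black-box algorithm of cost $C$ which does not depend on the partition and sees $\ell_2$ only at the points that it draws. For some partition, it draws the point of $E_d$ with probability at most $C^2(d+1)2^{-d}$.*

## 3. Coalescing Samplers

The difficulty in Proposition 2.2 is that the algorithm cannot tell whether two points belong to the same class. Common random numbers supply this information.

### 3.1. Methodology and Algorithm

A kernel is implemented by a measurable map $F_n$ and a random seed $U$, with $F_n(x,U)\sim K_n(x,\cdot)$. We allow a seed to be stored and used again, and we count each evaluation of $F_n$ as one call.

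**Assumption A.** *For each $n$, the expected number of distinct values of $x\mapsto F_n(x,U)$ is at most $M$.*

We draw $J$ seeds $U_{n1},\dots,U_{nJ}$ for each kernel and keep them. Each seed divides $E$ into *cells*, namely the nonempty sets

$$A_i=\{x:F_n(x,U_{nj})=z\},\qquad i=(n,j,z).$$

We write $n(i)=n$. The cells containing a given point are found with $pJ$ calls. Given weights $a_i$, we run excursions with

$$\psi(x)=1+\sum_{i:\,x\in A_i}a_i\,\ell_{n(i)}(x).\tag{6}$$

Ideally $a_i=1/\gamma_{n(i)}(A_i)$, which gives every cell the same mass. These values are unknown. We start with very large weights, and halve the weight of a cell whenever too much time has been charged to it.

The inputs are $\varepsilon,\kappa,B$ and $M$. We set

$$J=\Big\lceil\frac8{\varepsilon\kappa}\Big\rceil,\quad D=\Big\lceil\frac B{\log2}\Big\rceil,\quad R=1+\Big\lceil\frac{pJM}\varepsilon\Big\rceil,\quad W=\frac{7J}{\kappa^2},$$

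$$N=\Big\lceil\frac{2WRD}{\varepsilon^2}\Big\rceil,\quad H=\Big\lceil\frac{2(p+1)NR}\varepsilon\Big\rceil,\quad T=R(D+1)(H+1).$$

---

**Algorithm 1** Coalescing Sampler.

1. INITIALIZATION
   - Draw and store the seeds $U_{nj}$.
   - Give every cell the weight $a_i=2^D$ and a counter equal to $0$.

2. EXCURSIONS. For $k=1,\dots,N$, draw $X\sim\pi_0$ and repeat the following until the excursion ends.
   - Record $X$ with its weight in (4), using the current $\psi$. If $T$ states have been recorded in total, go to step 3.
   - Add the *charge* $a_i\ell_{n(i)}(X)/\psi(X)$ to the counter of each cell containing $X$.
   - If any counters exceed $H$, halve the weights of those cells, reset those counters to $0$, and interrupt the excursion.
   - Otherwise make one transition of the $\psi$-excursion, with fresh randomness.

3. OUTPUT
   - Return the recorded measure $\widehat\gamma$, its mass $\widehat Z$, and a draw from $\widehat\gamma/\widehat Z$.

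---

### 3.2. Notes on the Algorithm

A cell is stored only when it is first met. The algorithm needs no metric, no gradients, no transition densities and no description of the modes.

Assumption A holds if the implementation depends on $x$ only through a statistic with $M$ values. The example of Section 2.3 satisfies it with $M=d+1$. More generally, it follows from a meeting condition, which is a coupling form of the statement that there are at most $M$ modes.

**Proposition 3.1.** *Let $F(\cdot,U)$ implement a kernel $P$, and let its expected number of values be $M_0<\infty$. Suppose that, for any $M+1$ distinct points, two of them have the same image with probability at least $1/2$. If $t\ge1+2(M+1)\log M_0$, then the composition of $t$ independent copies of $F$ implements $P^t$ and has at most $M+1$ values on average.*

On $\{0,1\}^d$ we have $\log M_0\le d$. The meeting condition holds, for example, if $E$ can be divided into $M$ unknown regions such that two chains started in the same region meet with probability at least $1/2$. The barriers between the regions may be of any height.

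### 3.3. Convergence Results

**Theorem 3.2.** *Algorithm 1 makes $O(p^5M^3B^2\kappa^{-7}\varepsilon^{-11})$ calls, and $\mathbb E\widehat\gamma\le\gamma_p$ on every problem. If Assumption A holds and the problem is $(\varepsilon,\kappa,B)$-connected, then*

$$\mathbb E\big|\widehat\gamma(\varphi)/Z_p-\pi_p(\varphi)\big|\le12\varepsilon\quad\text{for every measurable }\varphi:E\to[0,1],$$

*and the law of the returned draw is within $6\varepsilon$ of $\pi_p$ in total variation.*

Together with Theorem 2.1(a), this gives the main result.

**Theorem 3.3.** *Let the kernels be reversible and satisfy Assumption A, let $e^{-b}\le\ell_n\le1$, and let $0<\varepsilon\le1/6$. Suppose that some $\varepsilon$-valid black-box algorithm of cost $C$, possibly tailored to the problem, has error at most $\varepsilon$. Run Algorithm 1 with accuracy parameter $6\varepsilon$ and with $\kappa,B$ given by (5), so that its inputs depend only on $p,b,M,C$ and $\varepsilon$. Then it has error at most $72\varepsilon$, the law of its draw is within $36\varepsilon$ of $\pi_p$ in total variation, and its number of calls is*

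$$O\big(M^3\,C^9\,p^{12}\,(b+\log2p)^2\,\varepsilon^{-18}\big).$$

**Remark.** The implied constant is universal. The dimension enters only through the displayed parameters and the cost of a call. By Proposition 2.2 and Theorem 2.1(b), no sampler which uses only independent draws, and returns one of its points, has a guarantee of this form.

**Remark.** The competitor must call the kernels to which Assumption A applies, with fresh seeds. If $K_n$ consists of many steps of a simpler chain, an algorithm which intervenes between those steps is outside the comparison.

The proof rests on a consequence of invariance. If a seed sends a set $A$ to the point $y$, then $\gamma_n(A)r_n(y)\le\int r_n(F_n(x,U))\gamma_n(\mathrm dx)$. The right-hand side has mean at most $1$, whatever the path. So any given path is unlikely to weight $y$ by much more than $1/\gamma_n(A)$, which is the weight that Algorithm 1 aims for.

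### 3.4. Connections to Other Work

Gelman and Meng (1998) study optimal paths under exact sampling, and Syed *et al.* (2024) optimize the schedule along a given path. Guo *et al.* (2025) and He *et al.* (2026) bound the cost of annealing by a transport action of the chosen path. Golowich *et al.* (2026) give upper bounds for SMC and a worst-case lower bound for myopic particle methods. Theorem 2.1 optimizes over both paths and algorithms, and its lower bound holds for each problem separately. This notion of optimality is a polynomial version of that of Fagin *et al.* (2003).

Condition (3) resembles the $s$-conductance of Lovász and Simonovits (1993). The role of two-way overlap in estimating ratios of constants goes back to Bennett (1976). Our lower bound uses the classical two-point method.

Giving equal weight to strata is the idea of multicanonical sampling (Berg and Neuhaus, 1992), and penalizing visited strata is the idea of Wang and Landau (2001). Jerrum *et al.* (2004) learn such weights with a proof of polynomial cost for matchings. Zhou (2011) stratifies by basins of attraction, and Tawn *et al.* (2020) preserve mode weights through Gaussian approximations. Excursions from an artificial atom or a reference distribution are used by Brockwell and Kadane (2005) and Biron-Lattes *et al.* (2025). Coalescing random maps are the tool of Propp and Wilson (1996).

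What we add is the use of random maps to define the strata, and the proof that these strata compete with every path and hence with every valid black-box algorithm.

## 4. Multimodal Targets

### 4.1. Model

Let $\mathcal O_0=\{E\}$. For $n\ge1$, let $\mathcal O_n$ be a finite family of disjoint sets, called wells. Suppose that there are $I$ wells in total for $n\ge1$, and that $\pi_n(O)\ge w_*>0$ for every $O\in\mathcal O_n$. We assume the following, for some $\theta\in(0,1]$.

(a) *Local conductance.* For $n\ge1$, $O\in\mathcal O_n$ and every $S$,

$$\int_S\pi_n(\mathrm dx\mid O)K_n(x,O\setminus S)\ge\theta\min\{\pi_n(S\mid O),\pi_n(S^c\mid O)\}.$$

(b) *Ancestry.* For $n\ge1$ and $O\in\mathcal O_n$, there is $O'\in\mathcal O_{n-1}$ such that $\pi_n(\cdot\mid O)$ and $\pi_{n-1}(\cdot\mid O')$ are within $1-\theta$ in total variation.

(c) *Coverage.* The wells in $\mathcal O_p$ have total $\pi_p$-mass at least $1-\varepsilon/2$.

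### 4.2. Complexity

**Corollary 4.1.** *Under (a)–(c), the problem is $(\varepsilon,\kappa,B)$-connected with*

$$\kappa=\frac{\theta\min\{\varepsilon,\theta\}}{2I},\qquad B=b+\log(1/w_*).$$

*If Assumption A also holds, Algorithm 1 attains the accuracy of Theorem 3.2 at a cost polynomial in $p,M,I,b,1/\theta,1/\varepsilon$ and $\log(1/w_*)$, without knowing the wells.*

Conditions (a) and (b) concern only conditional distributions. A well may therefore divide many times, become exponentially light, and dominate at the end.

The SMC bounds of Mathews and Schmidler (2022) and Lee and Santana-Gijzen (2024) are polynomial in the reciprocal of a minimum weight. Koehler *et al.* (2024) avoid a minimum weight, but start from samples of the target. None of these results needs Assumption A, which is the price of the logarithmic dependence here. Some condition that excludes hidden modes, such as (b), is unavoidable; see the Remark in Section 2.2 and Ge *et al.* (2018, Appendix F).

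## 5. Sequential Estimation

Algorithm 1 moves in both directions and needs reversibility. For algorithms which only move forwards, common random numbers give a comparison with no loss of accuracy.

### 5.1. Model

The kernels $K_n$ are now arbitrary. Fix backward kernels $L_{n-1}$ and the incremental weights of Del Moral *et al.* (2006),

$$w_n(x,y)=\frac{\gamma_n(\mathrm dy)L_{n-1}(y,\mathrm dx)}{\gamma_{n-1}(\mathrm dx)K_n(x,\mathrm dy)},\qquad\gamma_0=\pi_0.$$

We assume that these derivatives exist and that each $Z_n$ is finite.

An *$N$-particle method* starts from the empirical measure $\check\gamma_0$ of $N$ independent draws from $\pi_0$. At time $n$ it selects points $\xi^j$ and weights $\omega^j\ge0$, $j=1,\dots,N$. Any rule is allowed for which $\sum_j\omega^j\delta_{\xi^j}$ has conditional mean $\check\gamma_{n-1}$ given the past. The method then draws $X^j\sim K_n(\xi^j,\cdot)$ independently and sets

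$$\check\gamma_n=\sum_{j=1}^N\omega^jw_n(\xi^j,X^j)\,\delta_{X^j}.$$

This class contains AIS and SMC with adaptive resampling. It also contains every change of the intermediate targets by positive factors, with $K_n$ and $L_{n-1}$ fixed, since such a change only alters the selection rule.

### 5.2. Sampler

Let $\widehat\gamma_0$ be the empirical measure of $N$ independent draws from $\pi_0$. At time $n$, draw seeds $U_n^1,\dots,U_n^N$, apply every seed to every atom, and merge atoms which coincide. This gives

$$\widehat\gamma_n(\varphi)=\widehat\gamma_{n-1}(\widehat T_n\varphi),\qquad\widehat T_n\varphi(x)=\frac1N\sum_{j=1}^Nw_n\big(x,F_n(x,U_n^j)\big)\,\varphi\big(F_n(x,U_n^j)\big).\tag{7}$$

**Proposition 5.1.** *For every $N$-particle method, every $n$, every bounded $\varphi$ and every convex $\Psi:\mathbb R\to\mathbb R$,*

$$\mathbb E\,\Psi(\widehat\gamma_n(\varphi))\le\mathbb E\,\Psi(\check\gamma_n(\varphi)).$$

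*Under Assumption A, each step of (7) uses at most $N^2M$ calls on average.*

In particular, (7) is unbiased, and its variance is no larger than that obtained with the best choice of intermediate targets. The proof is the symmetrization argument of Halmos (1946). The recursion is related to the marginal particle filter of Klaas *et al.* (2005), but it does not evaluate a mixture of transition densities.

## 6. Conclusion

For reversible kernels and bounded log-likelihoods, the cost of the best valid black-box algorithm is determined up to polynomial factors by the two-way bottleneck of the best path. When the kernels coalesce to few states, it is enough to give each cell equal weight, and suitable weights can be learned at polynomial cost.

Two questions remain. The first is how far the exponents in Theorem 3.3 can be reduced. The second is which locally mixing kernels admit a coalescing implementation that can be computed efficiently. Langevin kernels for mixtures of log-concave densities are a natural case, which we have not settled.

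## Appendix

For a bounded $\psi\ge1$, write $m=\psi\pi_0$, and let $c_\psi$ be the flux $\sum_nc_n$ of (2) with $r_n$ replaced by $\psi/\ell_n$. For one complete $\psi$-excursion $(X_t)$, put

$$f=\frac{\ell_p}{(p+1)Z_p\psi},\qquad V=\sum_tf(X_t)\,\delta_{X_t}.$$

**Lemma A.1.** *(a) For $h\ge0$, $\mathbb E\sum_th(X_t)\le(p+1)m(h)$. In particular, $\mathbb EV\le\pi_p$.*

*(b) Let $J\ge1$ and $W=7J/\kappa^2$. Suppose that a symmetric measure $c'\le Jc_\psi$ has mass at most $1$, and that $\pi_0(S)+c'(S\times S^c)\ge\kappa/2$ whenever $\pi_p(S)\ge\varepsilon$. Then there is a set $G$ such that $\pi_p(G^c)\le\varepsilon$, the measures $\mathbb EV$ and $\pi_p$ agree on $G$, and $\mathbb E[V(G)^2]\le2W$.*

*Proof.* Let $P$ be the sub-Markov kernel of the excursion. It is self-adjoint on $L^2(m)$, and $1-P1=1/\{(p+1)\psi\}$. Hence, for bounded $h\ge0$,

$$\sum_{t\ge0}\pi_0(P^th)=(p+1)\sum_{t\ge0}\langle P^t1-P^{t+1}1,h\rangle_m=(p+1)\,m(qh).\tag{8}$$

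Here $q=1-\lim_tP^t1$ is the probability that the chain ends. Monotone convergence gives (a).

For (b), consider the form, defined for bounded functions,

$$\mathcal E(g,h)=(p+1)\langle g,(I-P)h\rangle_m=\pi_0(gh)+\frac12\int\{g(x)-g(y)\}\{h(x)-h(y)\}\,\mathrm dc_\psi.$$

Let $u_k=\sum_{t<k}P^tf$ and $g=\min(u_k,W)$. Since $(I-P)u_k=f-P^kf\le f$, we have

$$\mathcal E(g,g)\le\mathcal E(g,u_k)\le(p+1)\,m(gf)=\pi_p(g)\le W.$$

Suppose that $\pi_p(u_k>W)\ge\varepsilon$. Then the hypothesis applies to $\{g>s\}$ for every $s\in[0,W)$. Integration over $s$ and the Cauchy–Schwarz inequality give

$$\frac{\kappa W}2\le\pi_0(g)+\frac12\int|g(x)-g(y)|\,\mathrm dc'\le\Big\{\frac32J\,\mathcal E(g,g)\Big\}^{1/2}\le\Big(\frac32JW\Big)^{1/2}.$$

This implies $W\le6J/\kappa^2$, a contradiction. Letting $u=\lim_ku_k$ and $G=\{u\le W\}$, we obtain $\pi_p(G^c)\le\varepsilon$.

The function $f$ is bounded away from zero, so the expected lifetime from any point of $G$ is finite. Thus $q=1$ on $G$, and (8) shows that $\mathbb EV=\pi_p$ there. Finally, by the Markov property,

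$$\mathbb E[V(G)^2]\le2\,\mathbb E\sum_t(f\,\mathbb I_G\,u)(X_t)\le2W.\qquad\square$$

We shall twice use the following fact. If $Y\ge0$ and $\mathbb EY\le y$, then

$$\mathbb E|Y-y|\le2\,\mathbb E(y-Y)_+.\tag{9}$$

**Proof of Theorem 2.1(a).**

*The path.* Let $\mu(A)$ be the expected number of kernel calls made from points of $A$. Set $\nu=\mu+\pi_p$ and $\nu_n=\nu/\{p(C+1)\}$ for every $n$. Then $\sum_n\nu_n(E)\le1$.

If $\lambda\le a\pi_0$, then $\lambda\le ae^b\gamma_n$, and invariance gives $\lambda K_n\le ae^b\pi_0$. Let $\lambda_t$ be the law of the $t$th point drawn, on the event that it exists. Summing over the possible choices of call,

$$\lambda_t\le\pi_0+\sum_{s<t}\sum_n\lambda_sK_n.$$

By induction, $\pi_0+\sum_{s\le t}\lambda_s\le(1+pe^b)^t\pi_0$. Also $\mu\le C\sum_t\lambda_t$ and $\pi_p\le e^b\pi_0$. Hence $r_n=\mathrm d\nu_n/\mathrm d\gamma_n$ exists and can be chosen at most $e^b(1+pe^b)^C\le e^B$.

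*A neighbour.* Fix $S$ with $\pi_p(S)\ge6\varepsilon$, and let $g_0=1-\frac12\mathbb I_S$. We shall nearly halve the mass of $S$, by altering each crossing move in the direction which the algorithm samples less often.

Define the symmetric function $h_n(x,y)$ to be the value of $g_0$ at whichever of $x,y$ has the larger $r_n$. In a tie, take $\max\{g_0(x),g_0(y)\}$. Put

$$\eta_n(x)=K_n\big(x,\{y:h_n(x,y)\ne g_0(x)\}\big),\qquad\eta=\sum_n\eta_n,\qquad g=\min(1,g_0+\eta/2).$$

If $h_n(x,y)\ne g_0(x)$, then exactly one of $x,y$ lies in $S$, and $r_n(x)\le r_n(y)$. Therefore $\nu_n(\eta_n)\le2c_n(S\times S^c)$, and

$$\nu(\eta)\le2p(C+1)\,c(S\times S^c).\tag{10}$$

Since $\int h_n(x,y)K_n(x,\mathrm dy)\le g(x)$, we may define

$$\pi_0'=\frac{g\pi_0}{\pi_0(g)},\qquad K_n'(x,\mathrm dy)=\frac{h_n(x,y)}{g(x)}K_n(x,\mathrm dy)+\rho_n(x)\,\delta_x(\mathrm dy),$$

where $\rho_n(x)\ge0$ is the remaining mass. The symmetry of $h_nQ_n$ makes $K_n'$ reversible for $\ell_n\pi_0'$. Both $g$ and $h_n$ take values in $[1/2,1]$, so this is a neighbour. Moreover $1/\pi_0(g)\le1+\pi_0(S)$, so

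$$\frac{Z_p'}{Z_p}=\frac{\pi_p(g)}{\pi_0(g)}\le1-3\varepsilon+\frac{\pi_p(\eta)}2+\pi_0(S).\tag{11}$$

*Comparison of the two runs.* In total variation, $\pi_0$ and $\pi_0'$ differ by at most $\pi_0(S)/2$. The measures $K_n(x,\cdot)$ and $K_n'(x,\cdot)$ differ by at most $\eta_n(x)+1-g_0(x)/g(x)\le2\eta(x)$. Couple the two runs call by call until they first disagree. The laws of their outputs then differ by at most

$$\Delta=2\mu(\eta)+C\pi_0(S)/2.$$

By accuracy, by (1), and by the inequality $\min\{1,(1+\varepsilon)z\}\le z+\varepsilon$,

$$1-\varepsilon\le\mathbb E\min(1,\widehat Z/Z_p)\le\mathbb E'\min(1,\widehat Z/Z_p)+\Delta\le Z_p'/Z_p+\varepsilon+\Delta.$$

Substituting (11) and then (10),

$$\varepsilon\le2\nu(\eta)+(C+1)\pi_0(S)\le4p(C+1)\,\Gamma(S).\qquad\square$$

**Proof of Theorem 2.1(b).** Take $\psi=1+\sum_nr_n\ell_n$. Then $m(E)\le2$ and $c\le c_\psi$, so Lemma A.1(b) applies with $c'=c$ and $J=1$.

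Run $N=\lceil14/(\varepsilon\kappa)^2\rceil$ excursions, stopping after at most $\lceil2(p+1)N/\varepsilon\rceil$ states in total. By Lemma A.1(a), the estimator is $0$-valid, and the run is cut short with probability at most $\varepsilon$. Hence

$$\mathbb E(1-\widehat Z/Z_p)_+\le\varepsilon+\pi_p(G^c)+(2W/N)^{1/2}\le3\varepsilon.$$

Now apply (9). $\square$

**Proof of Proposition 2.2.** Let $\nu_1$ be the equal mixture of the uniform laws on the classes, and let $\nu_2=0$. Then $r_1\le2^{d+1}$. Put $s_j=|S\cap E_j|/|E_j|$. If $\pi_2(S)\ge\varepsilon$, then $s_d=1$. Since $s_{j+1}(1-s_j)\ge s_{j+1}-s_j$,

$$\Gamma(S)\ge\frac{s_0}2+\frac1{3(d+1)}\sum_{j<d}s_{j+1}(1-s_j)\ge\frac1{3(d+1)}.$$

For the lower bound, fix a partition and rename the points by a uniform random permutation. Until a point is repeated or $E_d$ is hit, the algorithm sees constant values of $\ell_2$ and an initial segment of a uniform ordering of the names. This ordering can be generated independently of the underlying points.

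Condition on the ordering and on the algorithm's own randomness. Up to the first repeat or hit, the calls then follow a fixed forest with at most $C$ nodes. Run this whole forest. Both kernels preserve $\pi_0$, so each node is uniform on $E$. Given their classes, the nodes are independent and uniform within those classes.

A given node lies in $E_d$ with probability $1/|E|$. Two given nodes coincide with probability at most $\sum_j\pi_0(E_j)/|E_j|=(d+1)/|E|$. A union bound gives the stated probability on average over partitions, and hence for one of them. $\square$

**Proof of Proposition 3.1.** Suppose that the current image has $s>M$ points. Form $k=\lfloor s/(M+1)\rfloor$ disjoint groups of size $M+1$, and note that

$$(s-M)/(M+1)\le k\le s-M.$$

Under the next map, each group loses a point with probability at least $1/2$. The mean of $(s-M)_+$ is therefore multiplied by at most $1-1/(2M+2)$. This mean is at most $M_0$ after the first map, so it is at most $1$ after $t$ maps. $\square$

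**Proof of Theorem 3.2.** The algorithm generates at most $2T$ points, each at a cost of $pJ+1$ calls. This gives the stated cost.

For the analysis, extend every interrupted excursion to a complete one, using its original $\psi$ and independent randomness. Let $V_k$ be the measure $V$ of the $k$th complete excursion, with $V_k=0$ if it is never started. The weights are fixed during each excursion, so Lemma A.1(a), applied conditionally on the past, gives $\mathbb E\widehat\gamma\le\gamma_p$.

Now let $(\nu_n)$ be a path satisfying (3), so that $r_n\le e^B\le2^D$.

*Step 1: the cells dominate the path.* Write $A_n(x,u)=\{x':F_n(x',u)=F_n(x,u)\}$. With $1/0=\infty$, put

$$\psi_n(x)=\min\Big\{2^D,\ \max_{j\le J}\frac1{\gamma_n(A_n(x,U_{nj}))}\Big\},\qquad\mathcal B_n=\{(x,y):r_n(y)>J\psi_n(x)\}.$$

Fix $x$, take a further independent seed $U$, and let $y=F_n(x,U)$. By exchangeability of the $J+1$ seeds, the event

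$$\gamma_n(A_n(x,U))<\min_j\gamma_n(A_n(x,U_{nj}))$$

has probability at most $1/(J+1)$. Furthermore,

$$\gamma_n(A_n(x,U))\,r_n(y)\le\int r_n(F_n(x',U))\,\gamma_n(\mathrm dx').$$

By invariance, the right-hand side has mean $\nu_n(E)\le1$. It therefore exceeds $J$ with probability at most $1/J$. Outside these two events, $r_n(y)\le J\psi_n(x)$. Since $c_n\le\nu_n\otimes K_n$, it follows that

$$\mathbb E\,c_n(\mathcal B_n)\le2\nu_n(E)/J.$$

Remove from each $c_n$ the set $\mathcal B_n$ and its mirror image, and let $c'$ be the sum of what remains. The expected mass removed is at most $4/J\le\varepsilon\kappa/2$.

Call the seeds *good* if the mass removed is at most $\kappa/2$ and there are at most $R-1$ cells. By Markov's inequality and Assumption A, the seeds are good with probability at least $1-2\varepsilon$.

Call the weights *admissible* if $a_i\ge\min\{2^D,1/\gamma_{n(i)}(A_i)\}$ for every cell. In that case $\psi/\ell_n\ge\psi_n$ by (6), and so $c'\le Jc_\psi$. Thus Lemma A.1(b) applies whenever the seeds are good and the weights are admissible.

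*Step 2: the weights remain admissible.* Condition on good seeds. A *false alarm* is either of the following events:

- a cell has its weight halved while $a_i\gamma_{n(i)}(A_i)<2$;
- the sum of $1/\psi(X)$ over the recorded states exceeds $H$.

By Lemma A.1(a), an excursion started with $a_i\gamma_{n(i)}(A_i)<2$ gives cell $i$ a charge with conditional mean at most $2(p+1)$. The total charge from such excursions has mean at most $2(p+1)N$. A counter is reset whenever its weight changes, so a false alarm at $i$ requires this total to exceed $H$. Likewise, the sum of $1/\psi$ has mean at most $(p+1)N$. The probability of any false alarm is thus at most $2(p+1)NR/H\le\varepsilon$.

Suppose that there is no false alarm. Then the weights are always admissible. As $\gamma_n(E)\le1$, each weight is halved at most $D$ times, so at most $RD$ excursions are interrupted.

At each state, the charges and $1/\psi$ sum to one. The number of recorded states is therefore at most

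$$(R-1)(D+1)(H+1)+H<T.$$

The limit $T$ is not reached, and all $N$ excursions are run.

*Step 3: the error.* Let $I_k$ indicate that the seeds are good and that excursion $k$ is started with admissible weights. This is determined before that excursion. When $I_k=1$, let $G_k$ be the set given by Lemma A.1(b). The variables

$$\beta_k=I_k\{V_k(\varphi\mathbb I_{G_k})-\pi_p(\varphi\mathbb I_{G_k})\}$$

are martingale differences with $\mathbb E\beta_k^2\le2W$.

With probability at least $1-3\varepsilon$, the seeds are good and there is no false alarm. On this event, the Cauchy–Schwarz inequality applied to the interrupted excursions gives

$$\pi_p(\varphi)-\frac{\widehat\gamma(\varphi)}{Z_p}\le\varepsilon+\frac1N\Big|\sum_k\beta_k\Big|+\frac1N\Big\{RD\sum_kI_kV_k(G_k)^2\Big\}^{1/2}.$$

The left-hand side is always at most $1$. Hence

$$\mathbb E\Big(\pi_p(\varphi)-\frac{\widehat\gamma(\varphi)}{Z_p}\Big)_+\le4\varepsilon+\Big(\frac{2W}N\Big)^{1/2}+\Big(\frac{2WRD}N\Big)^{1/2}\le6\varepsilon,$$

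and (9) gives the bound $12\varepsilon$.

Finally, for every set $S$,

$$\widehat\gamma(S)/\widehat Z\le\widehat\gamma(S)/Z_p+(1-\widehat Z/Z_p)_+.$$

Taking expectations, the returned draw lies in $S$ with probability at most $\pi_p(S)+6\varepsilon$. $\square$

**Proof of Theorem 3.3.** By Theorem 2.1(a), the problem is $(6\varepsilon,\kappa,B)$-connected with the values (5). Substitute these in Theorem 3.2. $\square$

**Proof of Corollary 4.1.** Take $\nu_n=I^{-1}\sum_{O\in\mathcal O_n}\pi_n(\cdot\mid O)$, so that $r_n\le e^b/w_*$. Let $\alpha=\min(\varepsilon,\theta)/2$, and suppose that $\pi_p(S)\ge\varepsilon$.

By (c), some well of $\mathcal O_p$ gives $S$ conditional probability at least $\alpha$. By (b), it has a line of ancestors with conditional laws $\mu_0=\pi_0,\mu_1,\dots,\mu_p$. Let $n$ be the first index with $\mu_n(S)\ge\alpha$.

If $n=0$, then $\Gamma(S)\ge\alpha\ge\kappa$. Otherwise $\mu_{n-1}(S)<\theta/2$, so (b) gives $\mu_n(S^c)>\theta/2\ge\alpha$. Condition (a) then yields $c_n(S\times S^c)\ge\theta\alpha/I=\kappa$. $\square$

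**Proof of Proposition 5.1.** Give both methods the same initial draws. Let $\mathcal U$ be the $\sigma$-field generated by these draws and all the seeds in (7). At time $n$, move particle $j$ of the competing method with the seed $U_n^{\sigma_n(j)}$, where $\sigma_n$ is an independent uniform permutation. The permuted seeds are independent of each other and of the past, so the method has its correct law.

Condition on $\mathcal U$, on the earlier permutations, and on the selections up to time $n$. Each $\sigma_n(j)$ is still uniform, so the conditional mean of $\check\gamma_n(\varphi)$ is $\sum_j\omega^j\widehat T_n\varphi(\xi^j)$.

The randomness used for selection is independent of $\mathcal U$. Averaging over the selection at time $n$ therefore gives $\check\gamma_{n-1}(\widehat T_n\varphi)$. By induction, $\mathbb E[\check\gamma_n\mid\mathcal U]=\widehat\gamma_n$, and Jensen's inequality gives the comparison.

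Under Assumption A, $\widehat\gamma_{n-1}$ has at most $NM$ atoms on average, and each is moved with $N$ seeds. $\square$
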